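# How Well Can You Advertise? A Cube-Root Approximation for Two-Layer Influence Maximization with a Conditionally Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertiser who works through content providers must choose both the providers and the users whom they address. In *Amphibious Influence Maximization* (AIM), the task is to seed $b_c$ of $n_c$ providers and $b_v$ of $n$ users so as to maximize the influence spread. For arbitrary provider-to-user probabilities, Lin and Lui obtain the ratio $(1-1/e-\epsilon)\alpha/b_c$ by enumerating sets of $\alpha$ providers.

We give a randomized algorithm for the Independent Cascade and Linear Threshold models that runs in polynomial time for fixed $\alpha$. It keeps their worst-case guarantee, and it also achieves the ratio $\Omega((\alpha/n_c)^{1/3})$ for all budgets and any number of users. If $b_c=\lceil n_c^{\kappa}\rceil$ for a fixed rational $0<\kappa<1$, it improves on $1/b_c$ by a polynomial factor. For $\kappa\ge 1/2$ its ratio is $\Omega(n_c^{-\min\{\kappa/2,\,1-\kappa\}})$.

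We also prove that no polynomial-time algorithm improves this last exponent, or the exponent $1/3$, unless 3SAT on $s$ clauses has a randomized $2^{O(s^{1-\gamma})}$-time algorithm for some $\gamma>0$. In the hard instances, the number of users is superpolynomial in $n_c$.

## 1 INTRODUCTION

Consider a publisher that promotes a book by sponsoring reviews on several websites and directing selected readers to them. A reader who meets the book on many sites is more likely to recommend it. The best readers therefore depend on the chosen sites, and the best sites depend on the chosen readers. Chen et al. [6] modeled this joint decision as the *Amphibious Influence Maximization* (AIM) problem.

The dependence between the two choices makes AIM difficult. Chen et al. ruled out every constant ratio unless P = NP. They also gave a constant-factor algorithm for the case where the matrix $M$ of provider-to-user probabilities has constant rank.

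For arbitrary $M$, the main theorem of Lin and Lui [14, Theorem 5.3] guarantees the ratio $(1-1/e-\epsilon)\alpha/b_c$ for their algorithm AIM-$\alpha$. We know of no stronger published guarantee for the general problem. This ratio can be of order $\alpha/n_c$. Taking the better of AIM-$\alpha$ and a random set of providers raises it only to order $(\alpha/n_c)^{1/2}$.

Users typically far outnumber providers. We therefore ask for the best ratio that does not depend on the number of users.

**Contributions.** Our first result is an algorithm, AIM-Filter, for the Independent Cascade (IC) and Linear Threshold (LT) models. For integers $i\ge0$, put

$$\Lambda_i=\max\left\{\left(\frac{b_c}{\alpha}\right)^{i},\ \frac{n_c}{b_c}\right\}^{1/(i+1)}. \tag{1}$$

For fixed $\alpha$ and $t$, AIM-Filter runs in polynomial time. With high probability it achieves the ratio

$$\max\left\{(1-1/e-\epsilon)\frac{\alpha}{b_c},\ \ \frac{1}{100\min_{0\le i\le t}\Lambda_i}\right\}$$

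(Theorem 5.4). Already for $t=1$, this is at least $\frac1{100}(\alpha/n_c)^{1/3}$.

Our second result is a lower bound under the randomized Almost-Exponential Time Hypothesis (Hypothesis 2.3). For $b_c=\lceil n_c^\kappa\rceil$ with rational $\kappa\in(0,1)$, no polynomial-time algorithm achieves the ratio $n_c^{-\min\{\kappa/2,1-\kappa\}+\epsilon}$ (Theorem 6.4). Under this hypothesis, the exponent of our algorithm is thus optimal for every rational $\kappa\in[1/2,1)$, and the optimal exponent over all budgets is exactly $1/3$.

**Table 1: Exponents $a$ in polynomial-time ratios $n_c^{-a}$ for $b_c=\lceil n_c^\kappa\rceil$. Smaller is better.**

| $\kappa$ | 1/4 | 1/3 | 1/2 | 2/3 | 3/4 | worst budget |
|---|---|---|---|---|---|---|
| AIM-$\alpha$ [14] | 1/4 | 1/3 | 1/2 | 2/3 | 3/4 | 1 |
| AIM-Filter | 3/16 | 2/9 | **1/4** | **1/3** | **1/4** | **1/3** |
| Conditional lower bound | 1/8 | 1/6 | **1/4** | **1/3** | **1/4** | **1/3** |

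The improvement is asymptotic. AIM-Filter is slower than AIM-$\alpha$, and we make no experimental claim. The two bounds do not meet for $\kappa<1/2$. The lower bound holds when $n$ is quasi-polynomial in $n_c$, but it does not cover $n\le n_c^{O(1)}$.

**Paper organization.** Sections 2 and 3 collect the known tools and define the problem. Section 4 gives a basic algorithm for instances in which users rely on few providers. Section 5 develops AIM-Filter, and Section 6 proves the lower bound. Section 7 discusses the origins of the techniques, and Section 8 concludes. Technical proofs are in the appendix.

## 2 BACKGROUND

### 2.1 Influence maximization

Let $G=(V,E)$ be a social network. For $S\subseteq V$, let $\sigma(S)$ be the expected number of users influenced by a cascade that starts at $S$, counting $S$ itself. Our algorithm needs only three properties:

- $\sigma(\emptyset)=0$;
- $\sigma$ is monotone and submodular;
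- a cascade can be simulated in polynomial time.

The IC and LT models have these properties [11].

### 2.2 Submodular optimization techniques

We use two standard results. In both, $\phi$ is monotone and submodular with $\phi(\emptyset)=0$.

**Theorem 2.1 (Greedy selection [17]).** *After $b$ greedy steps, the selected set has value at least $(1-1/e)\max_{|S|\le b}\phi(S)$. If each step misses the best gain by at most $\gamma$, this bound decreases by at most $b\gamma$.*

**Theorem 2.2 (Randomized pipage rounding [5]).** *Let $y\in[0,1]^C$ satisfy $\sum_c y_c\le b$ for an integer $b\le |C|$. Let $\tilde X$ contain each $c$ independently with probability $y_c$. In polynomial time, and without access to $\phi$, one can sample a set $X$ with $|X|\le b$ and $\mathbb E[\phi(X)]\ge\mathbb E[\phi(\tilde X)]$.*

### 2.3 Complexity assumption

Only Section 6 uses the following hypothesis.

**Hypothesis 2.3 (Randomized Almost-ETH).** *There is no $\gamma>0$ for which a bounded-error randomized algorithm decides 3SAT on formulas with $s_0$ clauses in time $2^{O(s_0^{1-\gamma})}$.*

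This is the randomized form of a hypothesis of Manurangsi [15, Hypothesis 3 and Lemma 4]. He proposed it as a weaker replacement for the Exponential Time Hypothesis, whose refutation is reported in [15]. We do not use the latter.

**Theorem 2.4 (Quasi-linear PCP [3, 7]; see [8, Theorem 6]).** *There are constants $\eta\in(0,1)$ and $\Delta\ge1$, and a polynomial-time map from 3CNF formulas with $s_0$ clauses to 3CNF formulas with $s=O(s_0\,\mathrm{polylog}\,s_0)$ clauses, with the following properties. Each output variable occurs in at most $\Delta$ clauses. A satisfiable input gives a satisfiable output. For an unsatisfiable input, every assignment violates at least $\eta s$ output clauses.*

## 3 PROBLEM DEFINITION

**Propagation model.** In addition to $G$, we have a set $C$ of providers and a matrix $M\in[0,1]^{C\times V}$. Write $n_c=|C|$ and $n=|V|$, and let $N$ be the input length. Given $X\subseteq C$ and $Y\subseteq V$, each $v\in Y$ is activated independently with probability

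$$p_X(v)=1-\prod_{c\in X}(1-M_{cv}).$$

The activated users start a cascade in $G$, whose expected size is $\sigma(X,Y)$.

**Definition 3.1 (AIM [6]).** Given budgets $1\le b_c\le n_c$ and $1\le b_v\le n$, maximize $\sigma(X,Y)$ subject to $|X|\le b_c$ and $|Y|\le b_v$.

By monotonicity, a solution can be padded to use both budgets exactly. We denote the optimum by $OPT$ and assume $OPT>0$.

**Spread of a set of links.** For $z\in[0,1]^V$, let $F(z)=\mathbb E[\sigma(A)]$, where $A$ contains each $v$ independently with probability $z_v$. For a set of links $Q\subseteq C\times V$, define

$$g(Q)=F(z^Q),\qquad z^Q_v=1-\prod_{c:(c,v)\in Q}(1-M_{cv}).$$

Then $\sigma(X,Y)=g(X\times Y)$.

The function $g$ is monotone and submodular. Indeed, declare each link $(c,v)$ live independently with probability $M_{cv}$. For each outcome, the spread of the users touched by live links of $Q$ is monotone and submodular in $Q$, and $g$ is the average of these functions. It follows that $\sigma(X,Y)$ is monotone and submodular in each argument.

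**Existing solution and its limitation.** The guarantee of AIM-$\alpha$ rests on the following observation [14]. By submodularity, some $\alpha$ providers of an optimal solution retain an $\alpha/b_c$ fraction of its spread, and enumeration finds them. This argument gives no credit to the other $b_c-\alpha$ providers. To do better, we must find many providers that serve the same users.

## 4 A BASIC ALGORITHM

We first explain how spreads are estimated and compared with $OPT$. We then give an algorithm that does well when much of the optimum comes from users with a strong link to a single provider.

### 4.1 Influence estimation

**Lemma 4.1 (Estimation).** *With probability at least $1-\delta'$, one can estimate $g(Q)$ within a factor $1\pm\xi$ in time $\mathrm{poly}(N,1/\xi,\log(1/\delta'))$.*

The proof is in the appendix. In the main text we treat values of $g$ as exact. The appendix accounts for the errors.

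Fix an optimal solution $(X^*,Y^*)$ with $|X^*|=b_c$, and write $p_v=p_{X^*}(v)$. Remove from $Y^*$ all users with $p_v=0$, which does not change the spread.

**Lemma 4.2 (User weights).** *There is a probability distribution $\omega$ on $Y^*$ such that, for all $z\in[0,1]^V$,*

$$F(z)\ \ge\ OPT\cdot\sum_{v\in Y^*}\omega_v\min\{1,z_v/p_v\}.$$

*Proof.* Order $Y^*$ arbitrarily. Let $w_v\ge0$ be the expected marginal spread of $v$ over a random set that contains each earlier user $u$ independently with probability $p_u$. Telescoping gives $OPT=\sum_v p_vw_v$. Put $\omega_v=p_vw_v/OPT$.

Let $z'_v=\min\{z_v,p_v\}$ on $Y^*$, and let $z'_v=0$ elsewhere. In the same telescoping sum for $F(z')$, earlier users are present with probabilities that are no larger. By submodularity, the expected marginal of $v$ is therefore at least $w_v$. Hence $F(z)\ge F(z')\ge\sum_v z'_vw_v$, which is the claim. □

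The weights $\omega$ appear only in the analysis.

### 4.2 Subroutine for finding seed users

As in [14], `FindUser`$(X)$ selects $b_v$ users greedily for the function $\sigma(X,\cdot)$. By Theorem 2.1, its output $Y$ satisfies

$$\sigma(X,Y)\ge(1-1/e)\,\sigma(X,Y^*). \tag{2}$$

### 4.3 Design of the basic algorithm

A *star* is a set of links $\{c\}\times Y'$. Algorithm 1 adds one star at a time. The size of the stars is chosen so that both budgets are respected.

**Algorithm 1: `StarGreedy`**

1. Set $k=\min\{b_c,b_v\}$, $h=\lfloor b_v/k\rfloor$ and $Q=\emptyset$.
2. Repeat $k$ times:
   - For each $c\in C$, greedily select a set $Y_c$ of $h$ users for the function $Y'\mapsto g(Q\cup(\{c\}\times Y'))-g(Q)$.
   - Add to $Q$ the star $\{c\}\times Y_c$ with the largest gain.
3. Return the providers and users that occur in $Q$.

**Lemma 4.3 (`StarGreedy`).** *Let $Q^*\subseteq X^*\times Y^*$ contain at most one link per user. Algorithm 1 returns a feasible solution with spread at least $0.189\,g(Q^*)$.*

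*Proof.* The output has at most $k\le b_c$ providers and at most $kh\le b_v$ users. Its spread is at least $g(Q)$.

The set $Q^*$ has at most $b_v$ links and uses at most $k$ providers. Since $h\ge b_v/(2k)$, it splits into at most $k+b_v/h\le3k$ stars with at most $h$ users each. In every round, one of these stars has gain at least $(g(Q^*)-g(Q))/(3k)$. By Theorem 2.1, the selected star gains at least $1-1/e$ times this amount. After $k$ rounds,

$$g(Q)\ge\left(1-e^{-(1-1/e)/3}\right)g(Q^*)\ge0.189\,g(Q^*).\qquad\square$$

## 5 APPROXIMATION ALGORITHM

It remains to handle optimal solutions whose users each draw on many providers. The column of $M$ belonging to such a user points to many members of $X^*$ at once. We exploit this by enumerating users and sampling providers according to their columns.

### 5.1 Subroutine for finding seed content providers

**Definition 5.1 (Filters and profiles).** A *filter* is either the zero vector or a vector $f\in[0,1]^C$ of the form

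$$f(c)=\min\{1,M_{cv}/\tau\}.$$

Here $v\in V$, and $\tau=2^aM_{c'v}$ for some provider $c'$ with $M_{c'v}>0$ and some integer $0\le a\le\lceil\log_2b_c\rceil$.

The all-ones vector $\mathbf 1\in[0,1]^C$ is the *profile* of depth $0$. If $x$ is a profile of depth $j$ and $f_1,\dots,f_\alpha$ are filters, then

$$x'_c=x_c\Big(1-\prod_{l=1}^{\alpha}\big(1-f_l(c)\big)\Big) \tag{3}$$

defines a profile of depth $j+1$.

There are at most $1+nn_c(1+\lceil\log_2b_c\rceil)$ filters. Hence there are $(nn_c)^{O(\alpha t)}$ profiles of depth at most $t$. When the filters are 0/1 vectors, a profile is an intersection of unions of user neighborhoods.

Write $|x|=\sum_cx_c$ and $\theta(x)=1/\max\{1,|x|/b_c\}$. The subroutine `SampleProviders`$(x)$ applies Theorem 2.2 to the vector $\theta(x)x$ and returns at most $b_c$ providers.

### 5.2 Algorithm design of AIM-Filter

**Algorithm 2: AIM-Filter$(\alpha,t,\epsilon,\delta)$**

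1. Record the output of `StarGreedy`.
2. For every $X\subseteq C$ with $|X|=\alpha$, record $(X,\texttt{FindUser}(X))$.
3. For every profile $x$ of depth at most $t$, repeat $\lceil160\,n_c\ln(2/\delta)\rceil$ times: draw $X=\texttt{SampleProviders}(x)$ and record $(X,\texttt{FindUser}(X))$.
4. Return the recorded solution with the largest estimated spread.

Step 2 is the enumeration of [14]. The parameter $\epsilon$ only sets the accuracy of the estimates.

### 5.3 Performance analysis

Fix an integer $0\le i\le t$, and put

$$K=b_c/\alpha,\qquad \Lambda=\Lambda_i,\qquad \Gamma=9\Lambda.$$

Note that $1\le\Lambda\le n_c$. For $v\in Y^*$, let $m_v=\sum_{c\in X^*}M_{cv}$, so that $m_v\ge p_v$. The numbers $\mu_v(c)=M_{cv}/m_v$ form a probability distribution on $X^*$.

Call $v$ *light* if $\mu_v(c)\le1/\Gamma$ for all $c\in X^*$, and *heavy* otherwise. Let $Y_0$ be the set of light users.

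We associate a filter with each light user $v$. The largest entry $M_{c'v}$ with $c'\in X^*$ lies between $m_v/b_c$ and $m_v/\Gamma$. Doubling it at most $\lceil\log_2b_c\rceil$ times gives a number $\tau_v\in[m_v/\Gamma,\,2m_v/\Gamma]$. The filter $f_v(c)=\min\{1,M_{cv}/\tau_v\}$ then satisfies

$$f_v(c)\le\frac{\Gamma M_{cv}}{m_v}\quad(c\in C),\qquad\qquad f_v(c)\ge\frac{\Gamma\mu_v(c)}2\quad(c\in X^*). \tag{4}$$

For a profile $x$, define

$$L_v(x)=\frac{\theta(x)}{\Gamma}\sum_{c\in C}x_cf_v(c),\qquad \mathrm{val}(x)=\sum_{v\in Y_0}\omega_v\min\{1,L_v(x)\}.$$

**Lemma 5.2 (`SampleProviders`).** *If $X=\texttt{SampleProviders}(x)$, then $\mathbb E[\sigma(X,Y^*)]\ge(1-1/e)\,\mathrm{val}(x)\cdot OPT$.*

*Proof.* By Theorem 2.2, we may assume that $X$ contains each $c$ independently with probability $\theta(x)x_c$.

Fix $v\in Y_0$ and put $a_c=f_v(c)/\Gamma\in[0,1]$. By (4), $p_va_c\le M_{cv}$. The function $\psi(p)=1-\prod_{c\in X}(1-pa_c)$ is concave on $[0,1]$ and vanishes at $0$. Thus $p_X(v)\ge\psi(p_v)\ge p_v\psi(1)$. Since $\psi(1)\le1$,

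$$\mathbb E\big[\min\{1,p_X(v)/p_v\}\big]\ \ge\ \mathbb E[\psi(1)]\ =\ 1-\prod_{c\in C}\big(1-\theta(x)x_ca_c\big)\ \ge\ 1-e^{-L_v(x)}.$$

The last quantity is at least $(1-1/e)\min\{1,L_v(x)\}$. Now apply Lemma 4.2. □

The next lemma is the core of the analysis. If a profile has small value, then filtering it by random optimal users shrinks the whole profile faster than it shrinks the part in $X^*$. This cannot continue for long.

**Lemma 5.3 (A good profile).** *If $\Gamma<K$ and $\omega(Y_0)\ge1/2$, then some profile $x$ of depth at most $i$ has $\mathrm{val}(x)>1/(3\Gamma)$.*

*Proof.* Suppose that every such profile has $\mathrm{val}(x)\le1/(3\Gamma)$. For $c\in X^*$, let $q_c=\sum_{v\in Y_0}\omega_v\mu_v(c)$. Define

$$X_0=\{c\in X^*:q_c\ge1/(4b_c)\},\qquad P(x)=\sum_{c\in X_0}q_cx_c.$$

The $q_c$ sum to at least $1/2$, so $P(\mathbf 1)\ge1/4$.

*An upper bound on $P$.* By (4), $L_v(x)\ge\frac{\theta(x)}2\sum_{c\in X^*}x_c\mu_v(c)$, and the right side is at most $1$. Hence $\mathrm{val}(x)\ge\theta(x)P(x)/2$. Every profile of depth at most $i$ therefore satisfies

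$$P(x)\le\frac{2}{3\Gamma}\left(1+\frac{|x|}{b_c}\right). \tag{5}$$

*One filtering step.* Let $x$ have depth less than $i$, and let $Y_x=\{v\in Y_0:L_v(x)\le1\}$. The bound on $\mathrm{val}(x)$ gives

$$\omega(Y_0\setminus Y_x)\le\frac1{3\Gamma},\qquad\sum_{v\in Y_x}\omega_vL_v(x)\le\frac1{3\Gamma}. \tag{6}$$

Draw $\alpha$ filters independently. Each is $f_v$ with probability $\omega_v$ for $v\in Y_x$, and is zero with the remaining probability. Let $x'$ be the profile given by (3). With $\bar f(c)=\sum_{v\in Y_x}\omega_vf_v(c)$, we have

$$\mathbb E[x'_c]=x_c\big(1-(1-\bar f(c))^\alpha\big).$$

The second inequality of (6) bounds the size of $x'$:

$$\mathbb E|x'|\le\alpha\sum_cx_c\bar f(c)=\frac{\alpha\Gamma}{\theta(x)}\sum_{v\in Y_x}\omega_vL_v(x)\le\frac\alpha3+\frac{|x|}{3K}. \tag{7}$$

To bound $P(x')$, let $q'_c=\sum_{v\in Y_x}\omega_v\mu_v(c)\le q_c$ for $c\in X^*$. By (4), $\bar f(c)\ge\Gamma q'_c/2$. For $c\in X_0$, the concavity of $y\mapsto1-e^{-y}$ gives

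$$q_c\big(1-e^{-\alpha\Gamma q'_c/2}\big)\ge q'_c\big(1-e^{-\alpha\Gamma q_c/2}\big)\ge q'_c\big(1-e^{-\Gamma/(8K)}\big)\ge\frac\Lambda K\,q'_c.$$

The last step uses $1-e^{-y}\ge8y/9$ for $0\le y\le1/8$. Moreover, $\sum_{c\in X^*}(q_c-q'_c)=\omega(Y_0\setminus Y_x)$. The first inequality of (6) now yields

$$\mathbb E[P(x')]\ge\frac\Lambda K\sum_{c\in X_0}q'_cx_c\ge\frac\Lambda K\left(P(x)-\frac1{3\Gamma}\right). \tag{8}$$

*Iteration.* Start from $\mathbf 1$ and perform $i$ such steps. Call the resulting random profile $x^{(i)}$. We have $K\ge1$ and $\Lambda/K<1/9$, so $\sum_{j\ge1}(\Lambda/K)^j\le1/8$. Induction on (7) and (8) gives

$$\mathbb E|x^{(i)}|\le\frac{n_c}{K^i}+\alpha,\qquad\mathbb E[P(x^{(i)})]\ge\frac14\left(\frac\Lambda K\right)^i-\frac1{24\Gamma}.$$

Let $J=\Lambda^{i+1}/K^i$. By (1), $J=\max\{1,\,n_c/(b_cK^i)\}$. Also $(\Lambda/K)^i=9J/\Gamma$. Taking expectations in (5) and multiplying by $\Gamma$, we obtain

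$$\frac{9J}4-\frac1{24}\le\frac23\,(1+J+1)\le2J.$$

This forces $J\le1/6$, which contradicts $J\ge1$. □

**Theorem 5.4 (AIM-Filter).** *Let the propagation model have the properties of Section 2.1, as IC and LT do. Let $1\le\alpha\le b_c$ and $t\ge1$ be integers, and let $0<\epsilon,\delta\le1/2$. AIM-Filter runs in time $(nn_c)^{O(\alpha t)}\,\mathrm{poly}(N,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$, it returns a feasible solution with*

$$\sigma(X,Y)\ge\max\left\{(1-1/e-\epsilon)\frac\alpha{b_c},\ \frac1{100\min_{0\le i\le t}\Lambda_i}\right\}\cdot OPT.$$

*Proof.* The running time follows from the number of profiles. We first assume exact values of $g$.

By submodularity, some $\alpha$-subset $X$ of $X^*$ has $\sigma(X,Y^*)\ge OPT/K$. By (2), Step 2 records a solution with spread at least $(1-1/e)\,OPT/K$.

Choose $i\le t$ to minimize $\Lambda_i$. We show that, with probability at least $1-\delta/2$, some recorded solution has spread at least $OPT/(96\Lambda)$.

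*Case 1: $\Gamma\ge K$.* The solution from Step 2 has spread at least $(1-1/e)\,OPT/(9\Lambda)$, which suffices.

*Case 2: the heavy users have total weight at least $1/2$.* For each heavy user $v$, put into $Q^*$ one link $(c,v)$ with $c\in X^*$ and $M_{cv}>m_v/\Gamma\ge p_v/\Gamma$. Lemma 4.2 gives $g(Q^*)\ge OPT/(2\Gamma)$. By Lemma 4.3, Step 1 records a solution with spread at least $0.189\,OPT/(18\Lambda)\ge OPT/(96\Lambda)$.

*Case 3: neither of the above holds.* Lemmas 5.2 and 5.3 give a profile whose sample $X$ satisfies

$$\mathbb E[\sigma(X,Y^*)]\ge\frac{(1-1/e)\,OPT}{27\Lambda}\ge\frac{OPT}{43\Lambda}.$$

Since $\sigma(X,Y^*)\le OPT$ always, the event $\sigma(X,Y^*)\ge OPT/(60\Lambda)$ has probability at least

$$\frac1{43\Lambda}-\frac1{60\Lambda}\ge\frac1{160\,n_c}.$$

With probability at least $1-\delta/2$, this event occurs in some repetition of Step 3. By (2), the solution then recorded has spread at least $(1-1/e)\,OPT/(60\Lambda)\ge OPT/(96\Lambda)$.

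The appendix shows that, with probability at least $1-\delta/2$, the use of estimates costs at most $\epsilon\,OPT/(2500\,n_c)$. Since $b_c,\Lambda\le n_c$ and $\frac1{96}-\frac1{2500}\ge\frac1{100}$, both guarantees follow. □

**Corollary 5.5 (Ratios in terms of $n_c$).** *Under the assumptions of Theorem 5.4, the following hold.*

*(a) With $t=1$, the ratio is at least $\frac1{100}(\alpha/n_c)^{1/3}$ for all budgets.*

*(b) Fix $0<\kappa<1$ and let $b_c=\lceil n_c^\kappa\rceil$. With $\alpha=1$ and $t=\lceil1/\kappa\rceil$, the algorithm runs in polynomial time and has ratio $\Omega(n_c^{-a(\kappa)})$, where*

$$a(\kappa)=\min_{i\ge0}\frac{\max\{i\kappa,\,1-\kappa\}}{i+1}<\kappa.$$

*For $\kappa\ge1/2$, we have $a(\kappa)=\min\{\kappa/2,1-\kappa\}$.*

*Proof.* (a) Put $u=(n_c/\alpha)^{1/3}$, so that $n_c/b_c=u^3/K$. If $K\le u$, the first guarantee of Theorem 5.4 suffices. If $K\ge u^2$, then $\Lambda_0=u^3/K\le u$. Otherwise $\Lambda_1=\max\{K,u^3/K\}^{1/2}\le u$.

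(b) Substitute into (1). For $i\ge(1-\kappa)/\kappa$, the term being minimized equals $i\kappa/(i+1)$. This is less than $\kappa$ and increases with $i$. The minimum is therefore attained at some $i\le t$, and at some $i\le1$ when $\kappa\ge1/2$. □

## 6 INAPPROXIMABILITY

We now reduce 3SAT to AIM. Users represent local satisfying assignments, and providers are hash values of small pieces of these assignments. A global satisfying assignment lets a small set of providers serve many users. If the formula is unsatisfiable, no small set can do so. Symbols introduced in this section are local to it and to its proofs in the appendix.

### 6.1 Design of the reduction

**Parameters.** Fix a rational $\kappa\in(0,1)$. Put $\vartheta=\min\{\kappa/2,1-\kappa\}$, and fix $0<\epsilon<\vartheta$. Let $\varphi$ be a formula with $s$ clauses produced by Theorem 2.4. We assume that $s$ is sufficiently large, and hidden constants may depend on $\kappa$ and $\epsilon$. Set

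$$r=\lceil8/\epsilon\rceil,\qquad\nu=\lfloor s^{1/(5r+10)}\rfloor,\qquad\lambda=\nu^r.$$

Let $h$ be any integer with $3r+6\le h\le\nu$, and set

$$D=\nu^h,\qquad\beta=\frac1{\nu h\lambda},\qquad\zeta=\frac\eta{432\Delta}.$$

Then $D^5\ge s^2$ and $1/\beta\le s^{1/5}$.

**Blocks.** Draw $h\lambda^2$ sets of clauses $I_1,I_2,\dots$, called *blocks*. Each block contains each clause independently with probability $\beta$. Let $\mathrm{var}(I)$ denote the variables occurring in $I$. With probability $1-o(1)$, all $j\ne j'$ satisfy

$$\big||I_j|-\beta s\big|\le\zeta\beta s,\qquad|I_j\cap I_{j'}|\le(1+\zeta)\beta^2s,\qquad|\mathrm{var}(I_j)\cap\mathrm{var}(I_{j'})|\le4\Delta^2\beta^2s. \tag{9}$$

Indeed, the three cardinalities have expectations $\beta s$, $\beta^2s$ and at most $3\Delta^2\beta^2s$. Changing the memberships of one clause changes each of them by at most $3$. By the bounded differences inequality, each condition fails with probability $\exp(-\Omega(\beta^4s))\le\exp(-\Omega(s^{1/5}))$. There are at most $s$ blocks, so a union bound applies. The reduction checks (9) and gives up if it fails.

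**Windows, probes and labels.** A *window* is a set of $h\lambda$ blocks, and a *probe* is a set of $h$ blocks. Let $\ell$ be the number of windows. Each window contains $d=\binom{h\lambda}h$ probes.

A *label* of a set $S$ of blocks is a pair $(S,y)$, where $y$ assigns the variables in these blocks and satisfies all their clauses. A label restricts to a label of each subset of $S$. Two labels *conflict* if they give different values to some variable.

By (9), a window involves at most $2s/\nu$ clauses. It therefore has at most $Z=2^{\lceil6s/\nu\rceil}$ labels.

**The social network.** For each window, create one user for each of its labels, and add dummy users to reach exactly $Z$ users. Join them in a directed cycle whose edges have probability $1$. Under both IC and LT, activating a user influences exactly its cycle. Thus $n=\ell Z$. Set $b_v=\ell$.

**The providers.** Set $n_c=\lceil D^{(r+2)/\vartheta}\rceil$ and $b_c=\lceil n_c^\kappa\rceil$. The bounds $(a/b)^b\le\binom ab\le(ea/b)^b$, together with $\kappa\ge2\vartheta$ and $1-\kappa\ge\vartheta$, give

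$$\binom{h\lambda^2}h\le D^{2r+1}\le b_c,\qquad D^r\le d\le D^{r+1}\le\frac{n_c}{b_c},\qquad\ln n_c=O(\nu\ln\nu). \tag{10}$$

Hash every probe label independently to a uniformly random provider. If the user $v$ is a window label, let $M_{cv}$ be the fraction of its $d$ probe restrictions that are hashed to $c$. Dummy users have zero columns.

Since $\ell\le s^{h\lambda}\le s^{s^{1/5}}$, the size of the instance and the time to build it are $2^{O(s/\nu)}$.

### 6.2 Analysis of the reduction

The first lemma says that, for an unsatisfiable formula, even a long list of block labels agrees substantially with very few windows. Its proof is in the appendix.

**Lemma 6.1 (Lists of block labels).** *Suppose that $\varphi$ is unsatisfiable and that (9) holds. Let $\mathcal L$ be a set of at most $\exp(\nu^2)$ labels of single blocks. Then at most an $\exp(-\nu^4)$ fraction of the windows have a label with $\nu^5$ or more block restrictions in $\mathcal L$.*

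The second lemma lets us extract such a list from any set of providers.

**Lemma 6.2 (Hashing).** *With probability $1-o(1)$, the following holds for every $X\subseteq C$ with $|X|\le b_c$. There is a set $A$ of fewer than $n_c$ window labels such that every window label has fewer than $D^5$ probe restrictions that are hashed into $X$ and are not restrictions of a member of $A$.*

*Proof.* Put $u=D^5$. Fix $X$ and a sequence $v_1,\dots,v_{n_c}$ of window labels. Let $R_j$ consist of the probe restrictions of $v_j$ that are not restrictions of an earlier member. Call the sequence *bad for $X$* if every $R_j$ has at least $u$ elements hashed into $X$.

The sets $R_j$ are disjoint, so these $n_c$ events are independent. By (10), a probe label is hashed into $X$ with probability at most $1/d$. Each event therefore has probability at most $\binom du d^{-u}\le(e/u)^u\le e^{-u}$.

By a union bound, the probability that some sequence is bad for some $X$ is at most $(2ne^{-u})^{n_c}$. This is $o(1)$, because $u\ge s^2$ and $\ln n=O(s)$.

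Suppose that no bad sequence exists. Given $X$, start from $A=\emptyset$ and repeatedly add a window label that violates the conclusion. The process must stop before $n_c$ labels have been added. □

**Lemma 6.3 (Gap).** *If $\varphi$ is satisfiable, then $OPT\ge(1-1/e)\,n$. If $\varphi$ is unsatisfiable, and both (9) and the conclusion of Lemma 6.2 hold, then $OPT\le3D^{5-r}n$.*

*Proof.* Suppose that $w$ satisfies $\varphi$. Seed the hash values of the restrictions of $w$ to all probes. By (10), this uses at most $b_c$ providers. In each window, seed the restriction of $w$. Every seed user $v$ has $\sum_{c\in X}M_{cv}=1$, so it is activated with probability at least $1-1/e$. This proves the first claim.

Now let $\varphi$ be unsatisfiable, and let $(X,Y)$ be feasible. Take $A$ from Lemma 6.2, and let $\mathcal L$ contain all block restrictions of its members. By (10), $|\mathcal L|\le n_ch\lambda\le\exp(\nu^2)$.

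Call a window label *rich* if at least $2D^5$ of its probe restrictions are hashed into $X$. Consider a rich label, and let $U$ be the set of blocks on which its restriction lies in $\mathcal L$. More than $D^5$ of its probe restrictions are also restrictions of members of $A$, and the corresponding probes are subsets of $U$. Hence $|U|^h>D^5=\nu^{5h}$, so $|U|>\nu^5$.

By Lemma 6.1, at most $\ell\exp(-\nu^4)$ cycles contain a rich user. A seed user who is not rich is activated by $X$ with probability at most $2D^5/d\le2D^{5-r}$. There are at most $\ell$ seed users, so

$$\sigma(X,Y)\le Z\ell\big(\exp(-\nu^4)+2D^{5-r}\big)\le3D^{5-r}n.$$

The last step uses $\ln D\le\nu\ln\nu$. □

**Theorem 6.4 (Inapproximability).** *Assume Hypothesis 2.3. Fix a rational $\kappa\in(0,1)$ and $\epsilon>0$. Consider AIM under IC or LT with $b_c=\lceil n_c^\kappa\rceil$. There are constants $\gamma,B>0$ such that no randomized algorithm achieves the ratio*

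$$n_c^{-\min\{\kappa/2,\,1-\kappa\}+\epsilon}$$

*with probability at least $2/3$ in either of the following settings:*

*(a) in time $N^{O(n_c^\gamma)}$;*

*(b) in polynomial time on instances with $n\le\exp((\ln n_c)^B)$.*

*In particular, taking $\kappa=2/3$, no polynomial-time algorithm achieves the ratio $n_c^{-1/3+\epsilon}$.*

*Proof.* We may assume $\epsilon<\vartheta$. Since $r\epsilon\ge8$,

$$n_c^{\vartheta-\epsilon}\le2D^{(r+2)(1-\epsilon/\vartheta)}\le2D^{r-6}.$$

Run the supposed algorithm on the instance of Section 6.1. If $\varphi$ is satisfiable, a successful run has spread at least $0.3\,D^{6-r}n$ by Lemma 6.3. For large $s$, this exceeds the bound $3D^{5-r}n$ for unsatisfiable formulas.

The spread of the output can be computed exactly. It is $Z$ times the sum, over all cycles $T$, of $1-\prod_{v\in Y\cap T}(1-p_X(v))$. We can therefore decide satisfiability with error at most $1/3+o(1)$, which repetition reduces.

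For (a), take $h=3r+6$ and $\gamma=\vartheta/(2h(r+2))$. Then $n_c^\gamma\le2\sqrt\nu$, so the total time is $2^{O(s/\sqrt\nu)}$.

For (b), take $h=\nu$. Then $\ln n_c\ge\nu$ and $\ln n=O(s)=O(\nu^{5r+10})$, so $B=5r+11$ is admissible. The total time is $2^{O(s/\nu)}$.

In both cases $\nu=s^{\Omega(1)}$ and $s=O(s_0\,\mathrm{polylog}\,s_0)$. The original formula is thus decided in time $2^{O(s_0^{1-\gamma'})}$ for some $\gamma'>0$, contrary to Hypothesis 2.3. □

Part (a) also explains the role of $\alpha$. Taking $\alpha=\min\{b_c,\lceil n_c^{3\epsilon}\rceil\}$ and $t=1$ gives the ratio $\Omega(n_c^{-1/3+\epsilon})$ in time $N^{O(n_c^{3\epsilon})}$, for $0<\epsilon<1/3$. Under Hypothesis 2.3, some positive power of $n_c$ in this exponent is unavoidable.

## 7 RELATED WORK

The closest papers are [6] and [14], discussed in Sections 1 and 3. Our proofs also draw on two other lines of work.

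**Algorithms.** Chen et al. [6] related AIM to Densest $k$-Subgraph. For that problem, Feige, Kortsarz and Peleg [9] obtained a cube-root ratio by combining a choice of edges, a degree argument and a neighborhood search. The case analysis of Theorem 5.4 follows the same plan. Bhaskara et al. [4] reached the exponent $1/4+\epsilon$, and our filtering step is a weighted analogue of their "hair step". Those results count edges and measure the ratio by the total number of vertices. Here the objective is a cascade, and the ratio depends on one side only.

Greedy selection of a first-stage node together with some of its neighbors comes from adaptive seeding [2, 18]. Lemma 4.2 is a form of the standard supporting-price property of submodular functions [13].

**Lower bounds.** The reduction of [6] already uses local assignments as users, weak links from providers, and a social network that rewards one user per local view. Subexponential reductions based on large random sets of clauses were popularized by [1]. Dinur and Manurangsi [8] used such sets with majority decoding to obtain a nearly tight gap for 2-CSPs in terms of the number of variables. Our blocks and Lemma A.1 follow their approach.

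The relation between windows and probes is that of a direct product test [10]. Hashing the probe labels plays the role of alphabet reduction, as in [16]. The proof of Lemma 6.1 adapts the container method of Kleitman and Winston [12].

## 8 CONCLUSION

Under IC and LT, AIM admits a randomized polynomial-time $\Omega(n_c^{-1/3})$-approximation for any matrix, any budgets and any number of users. Under randomized Almost-ETH, the exponent $1/3$ is optimal. So is the exponent $\min\{\kappa/2,1-\kappa\}$ for budgets $\lceil n_c^\kappa\rceil$ with rational $\kappa\in[1/2,1)$.

Two questions remain open. The first is the optimal exponent for $\kappa<1/2$. The second is whether the ratio $\Omega((\alpha/n_c)^{1/3})$ can be achieved in time $n_c^{O(\alpha)}\mathrm{poly}(N)$, without enumerating tuples of users.

## APPENDIX

**Proof of Lemma 4.1.** Let $z=z^Q$, and let $A$ be the random set defining $F(z)$. If $z=0$, then $g(Q)=0$. Otherwise, $g(Q)$ is the product of $\Pr[A\ne\emptyset]$, which can be computed exactly, and the expected cascade size given $A\ne\emptyset$.

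To sample under this condition, order $V$ and choose the first member $v$ of $A$ with probability proportional to $z_v\prod_{u<v}(1-z_u)$. Then include each later user $u$ independently with probability $z_u$. The cascade size lies in $[1,n]$. By Hoeffding's inequality, $O(n^2\xi^{-2}\log(2/\delta'))$ simulations suffice. □

**Estimation errors in Theorem 5.4.** Use $\xi=\epsilon/(15000\,nn_c)$. Take $\delta'$ to be $\delta/2$ divided by an upper bound on the number of evaluations. All estimates are then accurate with probability at least $1-\delta/2$.

Each evaluated set of links lies in $X\times Y$ for a feasible pair $(X,Y)$. Its estimate therefore has additive error at most $\xi\,OPT$, and each selection misses the best option by at most $2\xi\,OPT$. By Theorem 2.1, the losses are as follows:

- `FindUser` loses at most $2n\xi\,OPT$.
- `StarGreedy` loses at most $2(h+1)\xi\,OPT$ per round, and so at most $4n\xi\,OPT$ in total.
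- The final selection loses at most $2\xi\,OPT$.

Each recorded solution comes from one call to one of the two subroutines. The total loss is thus at most $6n\xi\,OPT=\epsilon\,OPT/(2500\,n_c)$. □

The rest of the appendix uses the notation of Section 6. Put $\eta'=\eta/(288\Delta^3)$.

**Lemma A.1 (Many conflicts).** *Suppose that $\varphi$ is unsatisfiable and that (9) holds. Let $\mathcal C$ be a nonempty set of block labels in which no block has more than $\zeta\beta|\mathcal C|$ labels. Then some member of $\mathcal C$ conflicts with at least $\eta'|\mathcal C|$ members of $\mathcal C$.*

*Proof.* Let $\pi_j\le\zeta\beta$ be the fraction of $\mathcal C$ that belongs to block $j$. For a clause $q$, put $\chi(q)=\sum_{j:q\in I_j}\pi_j$. For a uniformly random clause, (9) gives

$$\mathbb E[\chi]\ge(1-\zeta)\beta,\qquad\mathbb E[\chi^2]\le(1+\zeta)\Big(\beta^2+\beta\sum_j\pi_j^2\Big)\le(1+\zeta)^2\beta^2.$$

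Thus $\mathbb E[(\chi-\beta)^2]\le5\zeta\beta^2$. By Markov's inequality, at most a $20\zeta\le\eta/2$ fraction of the clauses have $\chi<\beta/2$.

Let $w$ give each variable the value it receives most often from the labels in $\mathcal C$, with ties broken arbitrarily. By Theorem 2.4, at least $\eta s/2$ clauses are violated by $w$ and have $\chi\ge\beta/2$.

Consider such a clause. Every label whose block contains it satisfies it, and so differs from $w$ on one of its at most three variables. Hence, for one of these variables, at least a $\beta/6$ fraction of $\mathcal C$ assigns the value opposite to $w$. At least as many labels assign the value given by $w$. Two independent uniform members of $\mathcal C$ therefore disagree on this variable with probability at least $\beta^2/18$.

There are at least $\eta s/(2\Delta)$ such variables. The expected number of disagreements between the two labels is thus at least $\eta\beta^2s/(36\Delta)$.

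The two labels belong to the same block with probability at most $\zeta\beta$, and then they disagree on at most $6\beta s$ variables. This case contributes at most $6\zeta\beta^2s=\eta\beta^2s/(72\Delta)$ to the expectation. By (9), labels of different blocks disagree on at most $4\Delta^2\beta^2s$ variables. The probability of a conflict is therefore at least

$$\frac{\eta\beta^2s/(72\Delta)}{4\Delta^2\beta^2s}=\eta'.$$

Averaging over the first label proves the lemma. □

**Proof of Lemma 6.1.** Fix an order on blocks and an order on labels. Given a conflict-free set $\mathcal A\subseteq\mathcal L$, we construct a set $W$ of blocks and a *fingerprint* $\mathcal P\subseteq\mathcal A$. Start with $\mathcal C=\mathcal L$ and $W=\mathcal P=\emptyset$. While $\mathcal C\ne\emptyset$, do the following.

1. If some block has more than $\zeta\beta|\mathcal C|$ labels in $\mathcal C$, take the first such block. Add it to $W$ and delete its labels from $\mathcal C$.
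2. Otherwise, take the first label $z\in\mathcal C$ that conflicts with at least $\eta'|\mathcal C|$ members of $\mathcal C$. It exists by Lemma A.1. Delete $z$. If $z\in\mathcal A$, also add $z$ to $\mathcal P$, add its block to $W$, and delete all labels that conflict with it.

No member of $\mathcal A$ is deleted because of a conflict. Hence the final $W$ contains the block of every member of $\mathcal A$.

A step of the first kind removes at least a $\zeta\beta$ fraction of $\mathcal C$. A step that enlarges $\mathcal P$ removes at least an $\eta'$ fraction. Since $|\mathcal L|\le\exp(\nu^2)$,

$$|\mathcal P|\le\frac{\nu^2}{\eta'}+1,\qquad|W|\le\frac{\nu^2}{\zeta\beta}+1+|\mathcal P|=O(\nu^4\lambda).$$

The run can be reconstructed from the final $\mathcal P$, because every test "$z\in\mathcal A$" has the same answer as "$z\in\mathcal P$". As $\mathcal A$ varies, at most $(|\mathcal L|+1)^{O(\nu^2)}=\exp(O(\nu^4))$ different sets $W$ therefore arise.

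The block restrictions of a window label are conflict-free. If at least $u=\nu^5$ of them lie in $\mathcal L$, then the window shares at least $u$ blocks with one of these sets $W$.

A uniformly random window $T$ contains any $u$ given blocks with probability at most $\lambda^{-u}$. For a fixed $W$ and large $s$, it follows that

$$\Pr\big[|T\cap W|\ge u\big]\le\binom{|W|}u\lambda^{-u}\le\left(\frac{e|W|}{\lambda u}\right)^u\le e^{-u}.$$

By a union bound over $W$, the fraction of windows in question is at most $\exp(O(\nu^4)-\nu^5)\le\exp(-\nu^4)$. □
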